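\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\<{\langle}
\def\>{\rangle}
\def\DQ{\nabla^{\sqrt Q}}
\def\Tr{\operatorname{Tr}}
\def\eps{\varepsilon}

\begin{document}

\title{The critical smoothing exponent for superquadratic Hamilton Jacobi Bellman equations in infinite dimensions with continuous running cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hamilton Jacobi Bellman equations for an Ornstein-Uhlenbeck process in a Hilbert space whose semigroup smooths along the noise at rate $t^{-\alpha}$, $\alpha<1$. The final cost is bounded and Lipschitz, the running cost is only bounded and continuous, and the Hamiltonian is concave, with second derivative $O(1+|z|^{p-2})$. Let
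\[
\alpha_c(p)=\frac12+\frac{p^2}{4(p-1)(p-2)} .
\]
For every $\alpha\in(\alpha_c(p),1)$ we construct such an equation, with zero final cost, that has no global mild solution: the gradient blows up in finite time. For $\alpha<\alpha_c(p)$ a global mild solution with bounded gradient always exists. In particular the existence statement made by Masiero for continuous running costs holds in this class for all $\alpha<1$ if and only if $p\le3+\sqrt5$.
\end{abstract}

\section{Introduction}

This paper concerns the Hamilton Jacobi Bellman equation
\begin{equation}\label{hjb}
\left\{\begin{array}{l}
\dfrac{\partial v}{\partial t}(t,x)+\mathcal Lv(t,x)+\psi(\DQ v(t,x))+l(x)=0,\qquad t\in[0,T],\ x\in H,\\[2mm]
v(T,x)=\phi(x),
\end{array}\right.
\end{equation}
in a real separable Hilbert space $H$. Here $\mathcal L$ is the Kolmogorov operator of
\begin{equation}\label{ou}
dX_r=AX_r\,dr+\sqrt Q\,dW_r,\qquad X_t=x,
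\end{equation}
and $\DQ$ is the gradient along the noise. On the transition semigroup $P_t$ we assume that, for some $\alpha<1$,
\begin{equation}\label{smooth}
|\DQ P_tf(x)|\le c\,t^{-\alpha}\|f\|_\infty,\qquad 0<t\le T,\ f\in C_b(H).
\end{equation}

Under this assumption Masiero \cite{M} solves (\ref{hjb}) for Hamiltonians of any polynomial growth $p\ge2$, first for data $\phi$ and $l$ with bounded derivatives. Theorem 3.11 of \cite{M} then asserts that it is enough to take $\phi$ bounded and Lipschitz and $l$ bounded and continuous. This is plausible, since $t^{-\alpha}$ is integrable. However, the proof approximates $l$ by smooth functions $l_n$, and the gradient bound available for the approximating equations \cite[Proposition 3.8]{M} depends on $\|\nabla l_n\|_\infty$.

Our purpose is to determine how far the statement is true. We consider concave Hamiltonians, as in optimal control, with second derivative $O(1+|z|^{p-2})$. The model is $-|z|^p$. Set $\alpha_c(2)=+\infty$ and
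\begin{equation}\label{ac}
\alpha_c(p)=\frac12+\frac{p^2}{4(p-1)(p-2)},\qquad p>2 .
\end{equation}
If $\alpha_c(p)<\alpha<1$, we construct $A$, $Q$, a Hamiltonian $\psi$ of this class and $l\in C_b(H)$ for which (\ref{hjb}) with $\phi=0$ has no mild solution (Theorem \ref{blowup}). These data meet all the assumptions of \cite[Theorem 3.11]{M}. If $\alpha<\alpha_c(p)$, a mild solution with bounded gradient exists for every Hamiltonian of the class, every bounded Lipschitz $\phi$ and every $l\in C_b(H)$ (Theorem \ref{exist}).

The function $\alpha_c$ is decreasing, equals $1$ at $p=3+\sqrt5$ and $19/20$ at $p=6$, and tends to $3/4$. When $A$ and $Q$ commute one has $\alpha=1/2$, so in that case the statement of \cite{M} is recovered for our Hamiltonians. We do not decide the case $\alpha=\alpha_c(p)$. The Hamiltonian of the example is not a pure power, and we do not claim that the threshold is sharp for $-|z|^p$ itself.

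Let us compare with earlier work. Gozzi \cite{Go} treats locally Lipschitz Hamiltonians for strong Feller semigroups. Masiero and Richou \cite{MR} allow superquadratic Hamiltonians and unbounded data, which are however locally Lipschitz in $x$. Continuous final data are treated in \cite{M15,ABM}, for quadratic Hamiltonians and under invertibility conditions on the noise. In finite dimensions with uniformly elliptic noise there is no threshold: Cirant and Goffi \cite{CG} prove Lipschitz bounds on the torus for all powers $p$, even for suitable unbounded sources. We know of no earlier counterexample to \cite[Theorem 3.11]{M}.

The exponent (\ref{ac}) has the following heuristic meaning. During a time $a$ the running cost adds to $v$ a term of size $a$. Through its interaction with the terms added before, this term can acquire a gradient $|z|=a^{-\mu}$, where
\[
2\alpha=1+2\mu+\frac1{2+2\mu}.
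\]
It acts in turn on smaller terms when $a|z|^{p-2}$ is large, that is when $\mu>1/(p-2)$. Substituting $\mu=1/(p-2)$ gives (\ref{ac}).

Several devices in the proofs are borrowed. The upper bound uses an energy estimate based on concavity, as in Delbaen, Hu and Bao \cite{DHB}, and the Girsanov perturbation behind Bismut's formula \cite{Bi}. In the example, we add finer and finer layers to an approximate solution and let the forcing term absorb the error, a strategy used for the Euler equations by C\'ordoba and Mart\'{\i}nez-Zoroa \cite{CMZ}. We pass from time dependent to constant coefficients by a variant of Howland's construction \cite{Ho}.

Section \ref{sec-prel} contains the assumptions and two standard lemmas. Section \ref{sec-sub} proves existence below the threshold, and Section \ref{sec-super} constructs the example above it. Section \ref{sec-control} interprets the example as a control problem.

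\section{Preliminaries on the Ornstein-Uhlenbeck semigroup}\label{sec-prel}

In (\ref{ou}), $W$ is a cylindrical Wiener process in $H$. We write $\DQ f(x)$ for the vector of $H$, if it exists, such that $\<\DQ f(x),\xi\>=\frac{d}{dh}f(x+h\sqrt Q\xi)|_{h=0}$ for all $\xi\in H$.

\begin{hypothesis}\label{h1}
$A$ generates a strongly continuous semigroup, $Q\in L(H)$ is symmetric and nonnegative, and $Q_t=\int_0^te^{sA}Qe^{sA^*}ds$ has finite trace for all $t$.
\end{hypothesis}

\begin{hypothesis}\label{h2}
For $f\in C_b(H)$ and $0<t\le T$ the gradient $\DQ P_tf$ exists, and (\ref{smooth}) holds with $\alpha\in[0,1)$.
\end{hypothesis}

\begin{hypothesis}\label{h3}
The function $\phi$ is bounded and Lipschitz, and $l\in C_b(H)$. The function $\psi:H\to\R$ is concave and differentiable, $\psi(0)=0$, and for some $p\ge2$
\[
|\nabla\psi(z)-\nabla\psi(z')|\le C(1+|z|+|z'|)^{p-2}|z-z'| .
\]
\end{hypothesis}

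\begin{definition}\label{mild}
A mild solution of (\ref{hjb}) is a function $v\in C_b([0,T]\times H)$ such that $\DQ v$ exists and is weakly continuous on $[0,T)\times H$, is bounded on $[0,T-\delta]\times H$ for each $\delta>0$, and
\[
v(t,\cdot)=P_{T-t}\phi+\int_t^TP_{r-t}\big[\psi(\DQ v(r,\cdot))+l\big]dr .
\]
\end{definition}

Every mild solution in the sense of \cite[Definition 3.1]{M} has this regularity. Our signs are those of the backward equation and of the control problem in \cite{M}. The assumptions of \cite[Theorem 3.11]{M} are unaffected by changing the signs of $\psi$ and $l$.

\begin{lemma}\label{null}
Under Hypothesis \ref{h1}, Hypothesis \ref{h2} is equivalent to each of the following conditions.
\begin{enumerate}
\item For $0<t\le T$ and $\xi\in H$ there is $w\in L^2(0,t;H)$ with $\int_0^te^{(t-r)A}\sqrt Qw_r\,dr=e^{tA}\sqrt Q\xi$ and $\|w\|\le Ct^{-\alpha}|\xi|$.
\item For $0<t\le T$ and $f\in H$, $\ t^{2\alpha}|\sqrt Qe^{tA^*}f|^2\le C\int_0^t|\sqrt Qe^{sA^*}f|^2ds$.
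\end{enumerate}
\end{lemma}

\begin{proof}
By the criterion for inclusion of ranges \cite[Appendix B]{DZ}, both conditions say that $y=e^{tA}\sqrt Q\xi$ lies in $\operatorname{Im}Q_t^{1/2}$ and $|Q_t^{-1/2}y|\le Ct^{-\alpha}|\xi|$. We use the Cameron-Martin theorem. If $y\notin\operatorname{Im}Q_t^{1/2}$, the translates of $\mathcal N(0,Q_t)$ along $y$ are mutually singular, which contradicts (\ref{smooth}). Otherwise $\<\DQ P_tf(x),\xi\>$ is the integral of $f$ against a centered Gaussian variable of variance $|Q_t^{-1/2}y|^2$. Its supremum over $\|f\|_\infty\le1$ is $\sqrt{2/\pi}\,|Q_t^{-1/2}y|$.
\end{proof}

\begin{lemma}\label{bsde}
Assume Hypotheses \ref{h1} and \ref{h2}. Let $u(t,\cdot)=P_{T'-t}f+\int_t^{T'}P_{r-t}F(r,\cdot)dr$, with $T'\le T$ and $f,F$ bounded and Borel. Then along (\ref{ou})
\[
du(r,X_r)=-F(r,X_r)\,dr+\<\DQ u(r,X_r),dW_r\> .
\]
\end{lemma}

\begin{proof}
Let $F=0$. For $f=e^{i\<y,\cdot\>}$ this is It\^o's formula. The identity is stable under bounded pointwise convergence of $f$: the integrands converge pointwise by the Cameron-Martin formula, and in $L^2$ by the It\^o isometry. So it holds for all $f$. The stochastic Fubini theorem gives the general case.
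\end{proof}

\section{The semilinear Kolmogorov equation: subcritical exponent}\label{sec-sub}

In this section Hypotheses \ref{h1}, \ref{h2} and \ref{h3} are in force.

\subsection{Truncated equations}

For $R>2|\nabla\psi(0)|$ let $\psi_R(z)=\max_y\{\psi(y)-R|z-y|\}$. This function is concave and $R$-Lipschitz, and it equals $\psi$ where $|\nabla\psi|\le R$. Comparing a maximizer $y$ with $0$ and using $\psi(y)\le R|y|/2$, we get $|y|\le4|z|$. Moreover $\psi_R(z')-\psi_R(z)\ge\psi(y+z'-z)-\psi(y)$. Hence $\psi_R$ is differentiable and
\begin{equation}\label{breg}
0\le\psi_R(z)+\<\nabla\psi_R(z),z'-z\>-\psi_R(z')\le C(1+|z|+|z'|)^{p-2}|z-z'|^2 .
\end{equation}
Throughout this section, constants do not depend on $R$.

For $\sigma\ge0$ let $v^\sigma$ be the mild solution with Hamiltonian $\psi_R$ and running cost $l(x)1_{\{t\ge\sigma\}}$. It exists, and is unique among solutions with bounded gradient, by the usual contraction argument \cite{M05}: $\psi_R$ is Lipschitz, $t^{-\alpha}$ is integrable and $\DQ P_t\phi$ is bounded. Lemma \ref{bsde} and the comparison theorem for Lipschitz backward equations give
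\begin{equation}\label{comp}
\|v^\sigma-v^{\sigma'}\|_\infty\le\|l\|_\infty|\sigma-\sigma'|,\qquad |v^T(t,x)-v^T(t,x')|\le C|x-x'| .
\end{equation}
Define the nonincreasing function
\[
M(s)=\sup\{|\DQ v^\sigma(t,x)|:\ 0\le t<T,\ \sigma\ge t+s,\ x\in H\} .
\]
By (\ref{comp}), $M(s)\le C$ for $s\ge T$.

\subsection{A multiscale estimate and existence on $[0,T]$}

\begin{proposition}\label{key}
For $0<s\le a$,
\begin{equation}\label{rec}
M(s)\le M(2s)+Cs^{1-\alpha}\Big(1+\big(M(a)\sqrt s+a\big)^{1/2}\min\big\{s^{-1},(1+M(s/2))^{p-2}\big\}^{1/2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Fix $t$, $x$ and a unit vector $\xi$. It suffices to estimate $\<\DQ v^\sigma(t,x),\xi\>$ when $t+s<T$ and $t+s\le\sigma\le t+2s$. Put $\tilde v=v^{t+2s}$ and $t'=t+s/2$. All integrals below are over $[t,t']$, where no running cost acts. Let $(Y,Z)$ and $(\tilde Y,\tilde Z)$ be the values and gradients of $v^\sigma$ and $\tilde v$ along (\ref{ou}). Set
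\[
b=\nabla\psi_R(Z),\qquad g=\psi_R(Z)-\<b,Z\>,\qquad D(z)=g+\<b,z\>-\psi_R(z)\ge0 .
\]
Let $\hat\P$ be the equivalent probability under which $\hat W=W-\int_t^\cdot b\,dr$ is a Wiener process.

\emph{Energy estimates.} Let $(Y',Z')$ correspond to some $v^{\sigma'}$ with $\sigma'\ge t'$, and suppose $|Y'-Y|\le\delta$. By Lemma \ref{bsde},
\[
d(Y'-Y)=D(Z')\,dr+\<Z'-Z,d\hat W\> .
\]
Taking expectations, and then applying It\^o's formula to $(Y'-Y+\delta)^2$, we find
\[
\hat\E\int D(Z')\,dr\le2\delta,\qquad \hat\E\int|Z'-Z|^2dr\le4\delta^2 .
\]
For $\sigma'=t+2a$ we have $|Z'|\le M(a)$, so $(\hat\E\int|Z|^2dr)^{1/2}\le M(a)\sqrt s+Ca$. For $\sigma'=t+2s$ we use (\ref{breg}) and $|Z|,|\tilde Z|\le M(s/2)$ to obtain
\begin{equation}\label{Delta}
\Delta:=\hat\E\int D(\tilde Z)\,dr\le Cs^2\min\{s^{-1},(1+M(s/2))^{p-2}\}.
\end{equation}
Consider
\[
\mathcal C=Y_{t'}+\int g\,dr=Y_t+\int\<Z,d\hat W\>,\qquad \tilde{\mathcal C}=\tilde Y_{t'}+\int g\,dr .
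\]
Then $|\mathcal C-\tilde{\mathcal C}|\le Cs$ and $\hat\E\tilde{\mathcal C}=\tilde v(t,x)+\Delta$. Both $\Delta$ and the standard deviation of $\tilde{\mathcal C}$ under $\hat\P$ are at most $\Theta:=C(M(a)\sqrt s+a)$.

\emph{Perturbation of the initial point.} Take $w$ from Lemma \ref{null} for the interval $[t,t']$, so that $\|w\|\le Cs^{-\alpha}$. We may assume $w\ne0$, since otherwise the derivative to be estimated vanishes. The solution of (\ref{ou}) that starts from $x+h\sqrt Q\xi$ and is driven by $W-h\int_t^\cdot w\,dr$ coincides with $X$ at time $t'$. Lemma \ref{bsde} applies to it under an equivalent probability. If $Z^h$ is the gradient of $\tilde v$ along this solution, we get
\[
\tilde{\mathcal C}=\tilde v(t,x+h\sqrt Q\xi)+\int D(Z^h)\,dr+\int\<Z^h,d\hat W-hw\,dr\> .
\]
Let $G=\int\<w,d\hat W\>$ and $L_h=\exp(hG-h^2\|w\|^2/2)$. Since $D\ge0$, the Girsanov theorem yields
\begin{equation}\label{support}
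\tilde v(t,x+h\sqrt Q\xi)\le\hat\E[L_h\tilde{\mathcal C}].
\end{equation}
The same inequality holds for $v^\sigma$ and $\mathcal C$, with equality at $h=0$. Therefore
\begin{equation}\label{bismut}
\<\DQ v^\sigma(t,x),\xi\>=\hat\E[G\mathcal C]=\hat\E[G\tilde{\mathcal C}]+O(s^{1-\alpha}).
\end{equation}
For $|h|\,\|w\|\le1$ the variable $L_h-1-hG$ is centered and has $L^2$ norm at most $h^2\|w\|^2$. So (\ref{support}) gives
\[
-M(2s)|h|\le\Delta+h\,\hat\E[G\tilde{\mathcal C}]+h^2\|w\|^2\Theta .
\]
Choose $|h|\,\|w\|=(\Delta/\Theta)^{1/2}$ with the appropriate sign, or let $h\to0$ if $\Delta=0$. Then
\[
|\hat\E[G\tilde{\mathcal C}]|\le M(2s)+2\|w\|(\Delta\Theta)^{1/2}.
\]
Together with (\ref{Delta}) and (\ref{bismut}) this proves (\ref{rec}).
\end{proof}

\begin{theorem}\label{exist}
Assume Hypotheses \ref{h1}, \ref{h2} and \ref{h3}, with $\alpha<\alpha_c(p)$. Then (\ref{hjb}) has exactly one mild solution for which $\DQ v$ is bounded.
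\end{theorem}

\begin{proof}
Hypothesis \ref{h3} becomes weaker as $p$ grows, and $\alpha_c(4)>1$. So we may assume $p\ge4$.

Taking $a=\max\{T,1\}$ in (\ref{rec}) and summing over dyadic multiples of $s$, we get $M(s)\le Cs^{-1/2}$ for $s\le1$. Suppose now that $M(s)\le Cs^{-\mu}$ on $(0,1]$ for some $\mu>0$. With $a=s^{1/(2+2\mu)}$, (\ref{rec}) becomes
\[
M(s)\le M(2s)+Cs^{1-\alpha}+Cs^{-F(\mu)},\qquad F(\mu)=\alpha-1-\frac1{4(1+\mu)}+\frac12\min\{1,(p-2)\mu\}.
\]
The function $F(\mu)-\mu$ increases on $[0,1/(p-2)]$ and decreases afterwards. Its maximum is
\[
\alpha-\frac12-\frac{p-2}{4(p-1)}-\frac1{p-2}=\alpha-\alpha_c(p)<0 .
\]
If $F(\mu)<0$, summation shows that $M$ is bounded. Otherwise it shows that $\mu$ can be replaced by the positive number $\mu-(\alpha_c(p)-\alpha)/2$. After finitely many repetitions we obtain $\sup_{s>0}M(s)\le C$.

By (\ref{comp}), $v^{t+s}(t,\cdot)\to v^t(t,\cdot)=v^0(t,\cdot)$ uniformly as $s\to0$. Hence $|\DQ v^0|\le C$, uniformly in $R$, and $v^0$ solves (\ref{hjb}) when $R$ is large. Two solutions with bounded gradient solve the same truncated equation, so they coincide.
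\end{proof}

\section{The semilinear Kolmogorov equation: supercritical exponent}\label{sec-super}

\begin{theorem}\label{blowup}
Let $p>3+\sqrt5$, $\alpha_c(p)<\alpha<1$ and $T>0$. There exist
\begin{itemize}
\item a separable Hilbert space $H$, a generator $A$ of a contraction semigroup and a trace class operator $Q$ satisfying Hypotheses \ref{h1} and \ref{h2},
\item a concave $\psi\in C^\infty(H)$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\|\nabla^2\psi(z)\|\le|z|^{p-2}$,
\item a running cost $l\in C_b(H)$,
\end{itemize}
such that (\ref{hjb}) with $\phi=0$ has no mild solution.
\end{theorem}

We first work in reversed time $\tau$, with time dependent coefficients and a growing number of real variables $y_i$. The linear system is a chain of integrators, which passes noise from $y_{j-1}$ to $y_j$ during short bursts. This produces the smoothing property. In the nonlinear equation the optimal feedback cancels the coupling, so fine structure in $y_j$ survives.

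For a symmetric matrix $\Sigma$ we write $\Sigma[\zeta]=\<\Sigma\zeta,\zeta\>$.

\subsection{A time dependent linear system}

Fix $\beta\in(\alpha_c(p),\alpha)$. At $\mu=1/(p-2)$ we have $1+2\mu+1/(2+2\mu)=2\alpha_c(p)$. So we can choose $\mu\in(\frac1{p-2},\frac12)$, $\rho\in(\frac1{2+2\mu},1)$ and then a small $\eta>0$ with
\begin{equation}\label{par}
\begin{gathered}
1+p\mu>(1+\eta)(2+2\mu),\qquad 1+2\mu\ge(1+\eta)(1-\rho)(2+2\mu+\eta),\\
2\beta\ge1+2\mu+\rho+5\eta .
\end{gathered}
\end{equation}
Next choose integers $n,J$ and a number $\nu>0$ with
\begin{equation}\label{par2}
(1+\eta)^n\ge6,\qquad 2\eta J\ge3,\qquad 4nJ(1+\eta)^n\nu\le\min\{\eta,\alpha-\beta\}.
\end{equation}
The last parameter is $a_0>0$, which is taken sufficiently small. Constants $C$ depend neither on $a_0$ nor on the indices below. Constants $C_0$ may depend on $a_0$.

The variables $y_i$ are indexed by the integers $i>-n$, and $e_i$ are the coordinate vectors. Put
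\[
a_i=a_0^{(1+\eta)^i},\qquad \Gamma_i=a_i^{-1-2\mu},\qquad \omega_i=\Gamma_i/a_i .
\]
Let $I_0=[0,T/4)$, and let $I_1,I_2,\dots$ be the consecutive half-open intervals of lengths $a_k^{1-\nu}$. Together they fill $[0,\tau_\infty)$, where $\tau_\infty<T$. The variable $y_i$ is \emph{born} at the left endpoint $b_i$ of $I_{\max\{i,0\}}$.

We now define a covariance matrix $\Sigma(\tau)$ and a drift matrix $N(\tau)$. On $I_0$, $N=0$ and $\Sigma[\zeta]=\sum_{i\le0}\zeta_i^2$. On $I_k$, $k\ge1$, both involve only the \emph{active} indices $k-n\le i\le k$. Fix $k\ge1$ and write
\[
a=a_k,\qquad s=a^{1-\nu},\qquad \eps=a^\nu,\qquad r_i=\eps/\omega_i,\qquad \lambda_i(r)=\min\{\Gamma_ir,r^\rho\}.
\]
For active $i$, for $k-n<j\le k$ and for $0<r\le s$, we have
\begin{equation}\label{scales}
s\le r_{k-n},\qquad \lambda_{j-1}(r)=\lambda_j(r)\ \text{ if }r\ge r_j,\qquad \Gamma_ir^{2\beta}\le a^{3\eta}\lambda_i(r).
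\end{equation}
Indeed, $r_{k-n}\ge a^{\nu+1/2}$. Next, $\eps\ge a_j^\eta$, so the second condition in (\ref{par}) gives $\Gamma_{j-1}r_j^{1-\rho}\ge1$. Finally, the third condition shows that $s^{2\beta-1}$ and $\Gamma_ks^{2\beta-\rho}$ are at most $a^{3\eta}$.

To a \emph{type} $q\in\{0,\dots,nJ\}$ we attach the \emph{level} $j(q)=k-n+\lceil q/J\rceil$ and the weights
\[
c_i(q)=a^{\eta\min\{J,((i-k+n)J-q)^+\}} .
\]
Thus $c_i(q)=1$ for $i<j(q)$ and $c_i(q)=a^{\eta J}$ for $i>j(q)$. In passing from $q-1$ to $q$ only the weight of index $j(q)$ changes, and it is multiplied by $a^{-\eta}$. For $q=nJ$ all weights equal $1$. Summing over active indices, define
\[
G_q[\zeta]=\sum_ic_i(q)^2\Gamma_i\zeta_i^2,\qquad \Lambda_{q,r}[\zeta]=\sum_ic_i(q)^2\lambda_i(r)\zeta_i^2 .
\]

There are two kinds of \emph{elementary intervals} of type $q$. Write $j=j(q)$ and $c=c_j(q)$. On a \emph{plain interval}, $\Sigma=G_q$ and $N=0$. A \emph{burst}, defined for $q\ge1$, has length $r_j$, and on it
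\begin{equation}\label{burst}
\begin{gathered}
\Sigma=G_q+\Gamma_{j-1}\,g\otimes g,\qquad g=e_{j-1}+ce_j,\\
Ny=\omega_j\Big[\tfrac12y_{j-1}e_{j-1}+\big(cy_{j-1}+\tfrac{c^2}2y_j\big)e_j\Big].
\end{gathered}
\end{equation}
Note that $N$ is lower triangular, $N+N^*=\omega_j\,g\otimes g$, and $G_q\le\Sigma\le3G_q$.

For $0<r\le s$ we define recursively a \emph{schedule} $\mathcal P(q,r)$, which is a finite sequence of elementary intervals of total length $r$. If $r\le8r_j$, it is one plain interval of type $q$. By (\ref{scales}) this always happens for $q=0$. If $r>8r_j$, it is the concatenation
\begin{equation}\label{sched}
\mathcal P(q-1,r/4),\quad\text{a burst of type }q,\quad \mathcal P(q-1,r/4-r_j),\quad \mathcal P(q,r/2).
\end{equation}
On $I_k$ we use the schedule $\mathcal P(nJ,s)$.

Expanding the last term of (\ref{sched}) repeatedly, we see that $\mathcal P(q,r)$ consists of at most $C\log(1/a)$ \emph{parts}. Each part is either a schedule of type $q-1$ or an elementary interval of type $q$. Let $\omega(\tau)=\omega_j$ on elementary intervals of level $j$, and $\omega=0$ on $I_0$. Each elementary interval contributes at most $8\eps$ to the integral of $\omega$. Hence, for small $a_0$,
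\begin{equation}\label{budget}
\omega\le a_k^{-3}\text{ on }I_k,\qquad \int_{I_k}\omega\le8\eps\big(C\log\tfrac1a\big)^{nJ}\le a_k^{\nu/2},\qquad \int_0^{\tau_\infty}\omega\le\frac14 .
\end{equation}

\subsection{The smoothing property of the linear system}

Let $\zeta(\tau)$ solve $\dot\zeta=N^*\zeta$. It is constant outside bursts, and in a burst
\begin{equation}\label{adj}
\dot\zeta_{j-1}=\omega_j(\tfrac12\zeta_{j-1}+c\zeta_j),\qquad \dot\zeta_j=\tfrac12\omega_jc^2\zeta_j .
\end{equation}
If $(\lambda_i)$ is nonnegative and nondecreasing, $E=\sum_ic_i(q)^2\lambda_i\zeta_i^2$ therefore satisfies $|\dot E|\le2\omega E$ in every burst of type at most $q$. By (\ref{budget}),
\begin{equation}\label{inv}
G_q[\zeta]\text{ and }\Lambda_{q,r'}[\zeta]\text{ vary by a factor at most $2$ during a schedule of type }q .
\end{equation}
For the same reason, $\sum_{i\ge i_0}\Gamma_i\zeta_i^2$ varies by a factor at most $2$ on $[0,\tau_\infty)$, for every $i_0$ and every finitely supported solution $\zeta$.

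\begin{lemma}\label{obs}
If a schedule $\mathcal P(q,r)$ in $I_k$ ends at time $\sigma$, then
\[
\eps^{2q}\Lambda_{q,r'}[\zeta(\sigma)]\le C\int_{\sigma-r'}^\sigma\Sigma[\zeta]\,d\tau,\qquad 0<r'\le r .
\]
\end{lemma}

\begin{proof}
We use induction on $q\le nJ$. Let $j=j(q)$, and denote the integral by $O$.

Suppose $r'\le16r_j$, which covers the case $q=0$. The schedule ends with a plain interval of type $q$ and of length at least $r'/4$. The claim follows from (\ref{inv}) and $\Lambda_{q,r'}\le r'G_q$.

Suppose $r'>16r_j$. Then $[\sigma-r',\sigma]$ contains a schedule $\mathcal P(q,r'')$ with $r''>r'/2$, which has the form (\ref{sched}). Let $\zeta^-$ and $\zeta^+$ be the values of $\zeta$ at the beginning and at the end of the burst displayed there. The two adjacent schedules of type $q-1$ have length at least $r'/16$. By induction and (\ref{inv}),
\[
\eps^{2q-2}\big(\Lambda_{q-1,r'}[\zeta^-]+\Lambda_{q-1,r'}[\zeta^+]\big)\le CO .
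\]
Solving (\ref{adj}), with $\omega_jr_j=\eps$, gives $|\zeta^+_{j-1}-e^{\eps/2}\zeta^-_{j-1}|\ge\eps c_j(q)|\zeta_j^-|$. Since $c_{j-1}(q-1)=1$ and $\lambda_{j-1}(r')=\lambda_j(r')$, we deduce
\[
\eps^{2q}c_j(q)^2\lambda_j(r')(\zeta_j^-)^2\le CO .
\]
All other terms of $\Lambda_{q,r'}$ already occur in $\Lambda_{q-1,r'}$. So the claim holds with $\zeta^-$ in place of $\zeta(\sigma)$, and (\ref{inv}) concludes the proof.
\end{proof}

\begin{proposition}\label{linsmooth}
Let $0\le\tau'<\tau<\tau_\infty$, and suppose that $\zeta_i(\tau')=0$ whenever $b_i>\tau'$. Then
\begin{equation}\label{lin}
(\tau-\tau')^{2\beta}\,\Sigma(\tau)[\zeta(\tau)]\le C_0\int_{\tau'}^\tau\Sigma[\zeta] .
\end{equation}
\end{proposition}

\begin{proof}
We first work inside $I_k$, $k\ge1$. Set $G_{nJ+1}=G_{nJ}$. We have $G_{q+1}\le a^{-2\eta}G_q$ and $\eps^{2q}\ge a^{\eta/2}$. So Lemma \ref{obs} and (\ref{scales}) give, for a schedule of type $q$ ending at $\sigma$,
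\begin{equation}\label{next}
(r')^{2\beta}G_{q+1}[\zeta(\sigma)]\le Ca^{\eta/2}\int_{\sigma-r'}^\sigma\Sigma[\zeta].
\end{equation}
The same bound holds if $[\sigma-r',\sigma]$ lies in an elementary interval of type $q+1$, because there $\Sigma\ge G_{q+1}$ and $(r')^{2\beta-1}\le a^{3\eta}$.

We claim that inside a schedule of type $q$, (\ref{lin}) holds with the constant $Ca^{\eta/2}(\log\frac1a)^q$, which is bounded. Inside an elementary interval this follows from the preceding remark. In general, the parts of the schedule cut $[\tau',\tau]$ into at most $C\log(1/a)$ pieces, of lengths $\ell_i$. On the last piece we use the elementary case or induction on $q$. Every other piece is a terminal segment of a part. There we use (\ref{next}) with $q-1$ in place of $q$, together with $\Sigma(\tau)\le3G_q$ and (\ref{inv}). Summing, and using $(\sum\ell_i)^{2\beta}\le C\log(1/a)\sum\ell_i^{2\beta}$, proves the claim. Inside $I_0$, (\ref{lin}) is obvious.

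Finally let $\tau'\in I_{k'}$ and $\tau\in I_k$ with $k'<k$. As $N^*$ is upper triangular, $\zeta_i\equiv0$ for $i>k'$. If $k'<k-n$, the left side of (\ref{lin}) vanishes. Otherwise the intervals $I_{k'},\dots,I_k$ cut $[\tau',\tau]$ into at most $n+1$ pieces, and the last one has just been treated. At the right endpoint $\sigma$ of any other piece,
\[
\Sigma(\tau)[\zeta(\tau)]\le6\sum_{k-n\le i\le k'}\Gamma_i\zeta_i(\sigma)^2 .
\]
For such a piece we can therefore use (\ref{next}) with $q=nJ$, or the definition of $\Sigma$ if it lies in $I_0$. Summing gives (\ref{lin}).
\end{proof}

\subsection{An approximate solution}

Fix a smooth, even, convex function $h$ which vanishes on $[-\frac14,\frac14]$ and satisfies $h'(r)=r$ for $r\ge\frac12$. Consider the equation
\begin{equation}\label{model}
\partial_\tau u=\tfrac12\Tr(\Sigma\nabla^2u)+\mathcal B(u).
\end{equation}
Here $\mathcal B=0$ outside bursts, while in the burst (\ref{burst})
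\[
\mathcal B(u)=\<Ny,\nabla u\>-\omega_ja_{j-1}\,h\big(\partial_gu/\sqrt{a_{j-1}}\big),\qquad \partial_gu=\<g,\nabla u\>.
\]
The \emph{residual} of a function is the left side of the equation minus the right side.

\begin{proposition}\label{approx}
There is a function $u(\tau,y)$, $0\le\tau<\tau_\infty$, with the following properties.
\begin{enumerate}
\item $u=\sum_{m>-n}w_m$, where $w_m$ vanishes for $\tau\le b_m$ and is smooth, with a fixed compact support, in the variables $y_i$, $i\le m$. As a function of $\tau$, $w_m$ is continuous and piecewise $C^1$ with values in each $C_b^\kappa$.
\item The residual of $u$ in (\ref{model}) is bounded on $I_0$. On $I_k$, $k\ge1$, it is at most $Ca_k^\nu$, and the first and second derivatives of $u$ in the active variables are at most $C$.
\item In every burst of level $j$, $\partial_gu\ge\sqrt{a_{j-1}}$ at the point $y=(\sqrt{a_i})_i$.
\end{enumerate}
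\end{proposition}

\begin{proof}
Use the variables $\xi_i=y_i/\sqrt{a_i}$ and write $w_m=a_mU_m$. Let $\varphi\in C_c^\infty(-\frac14,\frac14)$ be equal to $1$ on $[-\frac18,\frac18]$, and put
\[
U_m^{(0)}=\tfrac12\xi_m^2\prod_{i\le m}\varphi\big(2^{m-i}(\xi_i-1)\big),\qquad \Omega_m=\{|\xi_i-1|<2^{i-m-3}\text{ for all }i\le m\}.
\]
Then $U_m^{(0)}=\xi_m^2/2$ on $\Omega_m$, and the support of $U^{(0)}_m$ lies in $\Omega_{m'}$ for all $m'<m$.

\emph{One equation for each layer.} Starting from $a_mU_m^{(0)}$ at the beginning of $I_{\max\{m,1\}}$, we solve approximately
\begin{equation}\label{layer}
\partial_\tau w=\tfrac12\Tr(\Sigma\nabla^2w)+\mathcal B_m(w).
\end{equation}
Here $\mathcal B_m=0$ outside bursts, and in the burst (\ref{burst})
\[
\mathcal B_m(w)=\begin{cases}
0,&m<j-1,\\
\frac{\omega_j}2y_m\partial_mw-\omega_ja_mh(\partial_mw/\sqrt{a_m}),&m=j-1,\\
\frac{\omega_j}2\big(-y_{j-1}\partial_{j-1}w+c^2y_j\partial_jw\big)-\frac{\omega_j}2(\partial_gw)^2,&m=j,\\
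-\<N^*y,\nabla w\>-\frac{\omega_j}2(\partial_gw)^2,&m>j.
\end{cases}
\]
The term $y_{j-1}\partial_j$, which would be large in the variables $\xi$, does not occur. Also, on an elementary interval of type $q$ we have $c_i(q)^2\omega_i\le\omega_{j(q)}$ for all active $i$, because $2\eta J\ge3$. Consequently (\ref{layer}) reads
\[
\partial_\tau U=\omega(\tau)\,\Phi_\tau(\xi,DU,D^2U).
\]
The derivatives $D$ are taken in the $\xi_i$ with $m-n\le i\le m$, and only these variables enter $\Phi_\tau$. We have $\Phi_\tau(\xi,0,0)=0$, and each derivative of $\Phi_\tau$ is bounded on bounded sets, uniformly in $\tau$, $m$ and $a_0$. After $I_{m+n}$ we have $\Phi_\tau=0$.

Define the Picard iterates $U_m^{(\ell+1)}=U_m^{(0)}+\int^\tau\omega\,\Phi(\xi,DU_m^{(\ell)},D^2U_m^{(\ell)})$. Let $\|\cdot\|_\kappa$ be the supremum, over time and space, of the $D$-derivatives of order at most $\kappa$. By (\ref{budget}) the total integral of $\omega$ from the starting time is at most $\delta=Ca_m^{\nu/2}$. By induction on $\ell$, for all $\kappa$ at once, $\|U_m^{(\ell)}\|_\kappa\le C_{\ell,\kappa}$ and
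\[
\|U_m^{(\ell+1)}-U_m^{(\ell)}\|_\kappa\le C_{\ell,\kappa}\,\delta\,\|U_m^{(\ell)}-U_m^{(\ell-1)}\|_{\kappa+2}\le C'_{\ell,\kappa}\,\delta^{\ell+1}.
\]
The residual of $U_m^{(\ell)}$ is thus at most $C_\ell a_{m+n}^{-3}\delta^\ell$, and it is zero after $I_{m+n}$. Fix $\ell$, independent of $m$, for which this bound is at most $Ca_{m+n}$, and set $w_m=a_mU_m^{(\ell)}$.

The iteration is local in space, so it does not enlarge the support. Moreover $\mathcal B_m(y_m^2/2)$ is constant in space on $\Omega_m$, in each of the four cases. Hence
\begin{equation}\label{core}
w_m=\tfrac12y_m^2+\text{a function of }\tau\qquad\text{on }\Omega_m .
\end{equation}

\emph{The sum of the layers.} Let $u_m=\sum_{i\le m}w_i$. We claim that in each burst
\[
\mathcal B(u_m)-\mathcal B(u_{m-1})=\mathcal B_m(w_m).
\]
For $m\le j-1$ this is immediate. Let $m\ge j$. Off the support of $w_m$ both sides vanish. On it, (\ref{core}) gives $\partial_gu_{m-1}=y_{j-1}$ if $m=j$, and $\partial_gu_{m-1}=\<g,y\>$ if $m>j$. Since $\xi_{j-1}\ge3/4$ and $|\partial_gw_m|\le C\sqrt{a_j}$, both arguments of $h$ exceed $1/2$ when $a_0$ is small. The left side therefore equals
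\[
\<Ny,\nabla w_m\>-\omega_j\,\partial_gu_{m-1}\,\partial_gw_m-\tfrac{\omega_j}2(\partial_gw_m)^2 .
\]
This is $\mathcal B_m(w_m)$, by (\ref{burst}) if $m=j$ and by $N+N^*=\omega_jg\otimes g$ if $m>j$. So the residual of $u_k$ on $I_k$ is the sum of the residuals of the layers, and is at most $Ca_k$.

\emph{Switching on the layers.} By (\ref{sched}), $I_k$ begins with a plain interval of length at least $4^{-nJ}a_k^{1-\nu}$. On it we multiply $w_k$ by a smooth function of $\tau$ rising from $0$ to $1$, with derivative at most $Ca_k^{\nu-1}$. The equation is linear there, so this adds at most $Ca_k^\nu$ to the residual. On $I_0$ we switch on the functions $a_mU_m^{(0)}$, $m\le0$, in the same way.

The bounds on the derivatives follow from $a_m\le a_i$ for $i\le m$, since only $n+1$ layers depend on the active variables. Property 3 follows from (\ref{core}).
\end{proof}

\subsection{Realization in a Hilbert space}

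\emph{Step 1: removing the drift.} We split the noise into \emph{channels} by writing $\Sigma=\Sigma^\circ+\sum_j\Sigma^j$. Here $\Sigma^j=\Gamma_{j-1}g\otimes g$ in bursts of level $j$, and $\Sigma^j=0$ otherwise. The letter $\iota$ denotes any channel, and a matrix without a channel index is the sum over all channels. Put
\[
h_j(r)=\omega_ja_{j-1}\,h(a_{j-1}^{\mu}r),\qquad \mathcal H(\Sigma,f)=\tfrac12\Tr(\Sigma\nabla^2f)-\sum_jh_j\big(\Sigma^j[\nabla f]^{1/2}\big).
\]
Since $\Gamma_{j-1}a_{j-1}=a_{j-1}^{-2\mu}$, equation (\ref{model}) is $\partial_\tau u=\mathcal H(\Sigma,u)+\<Ny,\nabla u\>$.

Let $\dot S=-NS$, $S(0)=I$. The matrix $S$ is lower triangular, and $\|S^{\pm1}\|\le2$ by (\ref{budget}). Set
\[
\hat u(\tau,\mathbf x)=u(\tau,S(\tau)\mathbf x),\qquad \hat\Sigma^\iota=S^{-1}\Sigma^\iota(S^{-1})^* .
\]
Then $\hat u$ solves $\partial_\tau\hat u=\mathcal H(\hat\Sigma,\hat u)$ with the same residual. On $I_k$ the matrices $\hat\Sigma^\iota$ still involve only active indices. For a fixed vector $\pi$, the function $\zeta=(S^{-1})^*\pi$ solves $\dot\zeta=N^*\zeta$, and $\hat\Sigma[\pi]=\Sigma[\zeta]$.

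\medskip\noindent\emph{Step 2: splitting the noise into finite systems.} Fix an integer $d\ge6/\nu$. For $m\ge0$ let $\Pi_m$ be the projection on the indices $i\ge m-d-n$. Define
\[
\Sigma_m^\iota=\gamma_{m,k}\,\Pi_m\hat\Sigma^\iota\Pi_m\ \text{ on }I_k,\ k\le m,\qquad \gamma_{m,k}=a_k^{\nu(m-k)}\Big/\sum_{i=0}^da_k^{\nu i},
\]
and let $\Sigma_m^\iota=0$ at all times after $I_m$. Each $\Sigma_m$ is bounded and involves only the indices $m-d-n\le i\le m$. We claim that, uniformly in $m$,
\begin{equation}\label{copy}
(\tau-\tau')^{2\alpha}\,\Sigma_m(\tau)[\pi]\le C_0\int_{\tau'}^\tau\Sigma_m[\pi]
\qquad\text{if $\pi_i=0$ whenever $b_i>\tau'$.}
\end{equation}
The left side vanishes unless $\tau'\in I_{k'}$ and $\tau\in I_k$ with $k-n\le k'\le k\le m$. In that case $\tau-\tau'\le C_0\sqrt{a_{k'}}$. By (\ref{par2}), for $k'\le k''\le k$,
\[
\gamma_{m,k}/\gamma_{m,k''}\le2a_{k''}^{-\nu n}\le2a_{k'}^{-(\alpha-\beta)}\le C_0(\tau-\tau')^{-2(\alpha-\beta)} .
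\]
So (\ref{copy}) follows from Proposition \ref{linsmooth}, applied to $\zeta=(S^{-1})^*\Pi_m\pi$.

Let $\bar\Sigma^\iota=\sum_m\Sigma^\iota_m$. On $I_k$ the terms with $k\le m\le k+d$ add up to $\hat\Sigma^\iota$. At most $n$ other terms occur. They are nonnegative, and for $k\ge1$ their norm is at most $Ca_k^{\nu d-2}$. For $j\le k$ the function $r\mapsto h_j(\sqrt r)$ has Lipschitz constant at most $Ca_k^{-3}$. Hence
\[
\mathcal R=\partial_\tau\hat u-\mathcal H(\bar\Sigma,\hat u)
\]
is still bounded on $I_0$, and is at most $Ca_k^\nu$ on $I_k$.

\medskip\noindent\emph{Step 3: the operators and the Hamiltonian.} Let
\[
H=\R\oplus\bigoplus_{(m,i)}L^2(b_i,\infty),\qquad \Xi=\bigoplus_{m,\iota}L^2(0,\infty;\ell^2),
\]
where the first sum is over $m\ge0$ and $i>-n$ with $m-d-n\le i\le m$. The first coordinate $x_*$ of $x\in H$ will serve as a clock. The semigroup $e^{tA}$ multiplies $x_*$ by $e^{-t}$ and acts on each $L^2(b_i,\infty)$ by the left shift $x\mapsto x(\cdot+t)$.

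For $f\in H$ put $F_{m,i}(\theta)=\epsilon_m\int_{b_i}^\theta f_{m,i}$ when $\theta\ge b_i$, and $F_{m,i}(\theta)=0$ otherwise. Define $B^*:H\to\Xi$ by
\[
(B^*f)_{m,\iota}(\theta)=\Sigma^\iota_m(\theta)^{1/2}F_m(\theta).
\]
Its squared Hilbert-Schmidt norm is $\sum_m\epsilon_m^2\sum_i\int(\theta-b_i)^+(\Sigma_m)_{ii}(\theta)\,d\theta$. We choose $\epsilon_m\in(0,2^{-m}]$ so that this is finite, and set $Q=BB^*$. Then $Q$ has finite trace, and the clock receives no noise. Since $e^{tA^*}$ shifts to the right,
\[
|\sqrt Qe^{tA^*}f|^2=\sum_m\int_0^\infty\Sigma_m(\theta+t)[F_m(\theta)]\,d\theta .
\]
Apply (\ref{copy}) with $\tau'=\theta$, $\tau=\theta+t$ and $\pi=F_m(\theta)$. This gives condition 2 of Lemma \ref{null}. Thus Hypotheses \ref{h1} and \ref{h2} hold.

Write $B^*=\mathcal U\sqrt Q$ with $\mathcal U$ a partial isometry. Let $(\mathcal Uz)^j$ be the component of $\mathcal Uz$ in channel $j$, for all $m$ together, and define
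\[
\psi(z)=-\sum_jh_j\big(|(\mathcal Uz)^j|\big).
\]
The $j$-th term vanishes for $|z|\le a_{j-1}^{-\mu}/4$. So the sum is finite on bounded sets, and $\psi$ is smooth, concave, nonpositive and zero near $0$. The Hessian of the $j$-th term is bounded by $C\omega_ja_{j-1}^{1+2\mu}$, and therefore by $C\omega_ja_{j-1}^{1+p\mu}|z|^{p-2}$. By the first condition in (\ref{par}) this is at most $|z|^{p-2}$ for small $a_0$. The channels are orthogonal, so $\|\nabla^2\psi(z)\|\le|z|^{p-2}$. From now on $a_0$ is fixed.

\medskip\noindent\emph{Step 4: the running cost.} Take $\chi_m\in C_c^\infty(0,\delta_m)$ with $\int\chi_m^2=1$, where $\delta_m\le1$ will be chosen below. For $\tau\ge b_i$ let $f_i^\tau\in H$ have the component $\epsilon_m^{-1}\chi_m'(\cdot-\tau)$ in each of the finitely many spaces indexed by $(m,i)$, and no other component. For fixed $\tau$ these vectors are orthogonal. They depend continuously on $\tau$, and
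\begin{equation}\label{shift}
|f_i^\tau|\ge2^i,\qquad e^{tA^*}f_i^\tau=f_i^{\tau+t}.
\end{equation}
The Gram matrix of the channel $\iota$ components of the vectors $B^*f_i^\tau$ is
\begin{equation}\label{gram}
\tilde\Sigma^\iota(\tau)=\sum_m\int\chi_m(\theta-\tau)^2\,\Sigma^\iota_m(\theta)\,d\theta,
\end{equation}
restricted to the indices with $b_i\le\tau$. It is continuous in $\tau$. On $I_k$ only the terms $k\le m\le k+d+n$ contribute. As the corresponding $\delta_m$ tend to $0$, $\tilde\Sigma^\iota$ stays bounded and tends to $\bar\Sigma^\iota$ at all but finitely many times.

We now correct $\hat u$ on the closure $[b,b']$ of $I_k$. Let $\varsigma:[b,b']\to[0,1]$ be continuous and vanish at $b$, at $b'$ and at the jumps of $\mathcal R$. Let $\vartheta$ be smooth, equal to $0$ near $b$ and to $1$ near $b'$. Put
\[
e(\tau)=\int_b^\tau\big[\mathcal H(\tilde\Sigma,\hat u)-\mathcal H(\bar\Sigma,\hat u)+(\varsigma-1)\mathcal R\big],\qquad \tilde u=\hat u+e-\vartheta\,e(b').
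\]
Then $\tilde u=\hat u$ at $b$ and $b'$, and
\[
\tilde{\mathcal R}:=\partial_\tau\tilde u-\mathcal H(\tilde\Sigma,\tilde u)=\mathcal H(\tilde\Sigma,\hat u)-\mathcal H(\tilde\Sigma,\tilde u)+\varsigma\mathcal R-\vartheta'e(b').
\]
This function is continuous in $\tau$ for the supremum norm, and it vanishes at $b$ and $b'$.

By dominated convergence, $\sup_\tau\|e(\tau)\|_{C^2_b}$ is as small as we wish if $\int(1-\varsigma)$ and the relevant $\delta_m$ are small. Each $m$ is relevant to finitely many $k$. We can therefore choose all these parameters so that
\begin{equation}\label{final}
|\tilde{\mathcal R}|\le C_0a_k^\nu\ \text{ on }I_k,\qquad \tilde\Sigma^k(\tau_k)[\nabla\tilde u(\tau_k,\mathbf x^k)]^{1/2}\ge\tfrac12a_{k-1}^{-\mu}\quad(k\ge1).
\end{equation}
Here $\tau_k$ is a fixed interior point of a burst of level $k$ in $I_k$, which exists because $s>8r_k$, and $\mathbf x^k=S(\tau_k)^{-1}(\sqrt{a_i})_{i\le k}$. The second inequality comes from property 3 of Proposition \ref{approx} and from $\bar\Sigma^k\ge\hat\Sigma^k$.

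Let $\mathcal O=\{x\in H:1\le x_*<e^{\tau_\infty}\}$. For $x\in\mathcal O$ put $\tau=\log x_*$ and
\[
V(x)=\tilde u\big(\tau,(\<f_i^\tau,x\>)_i\big),\qquad l(x)=\tilde{\mathcal R}\big(\tau,(\<f_i^\tau,x\>)_i\big).
\]
Set $l=0$ outside $\mathcal O$, and $V=0$ where $x_*<1$. The residual $\tilde{\mathcal R}$ vanishes at the endpoints of each $I_k$ and tends to $0$ uniformly as $\tau\to\tau_\infty$. Hence $l\in C_b(H)$.

Let $x^k\in\mathcal O$ have clock $e^{\tau_k}$ and remaining part $\sum_{i\le k}\mathbf x^k_if_i^{\tau_k}/|f_i^{\tau_k}|^2$. The vectors $\mathbf x^k$ are bounded, so by (\ref{shift}) the points $x^k$ lie in a compact set. By (\ref{gram}) and (\ref{final}),
\begin{equation}\label{big}
|\DQ V(x^k)|\ge\big|(\mathcal U\DQ V(x^k))^k\big|\ge\tfrac12a_{k-1}^{-\mu}\longrightarrow\infty .
\end{equation}

\subsection{Nonexistence of a mild solution}

\begin{proof}[Proof of Theorem \ref{blowup}]
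Let $t\le T-\tau_\infty$, $x\in\mathcal O$ and $\tau=\log x_*$, and let $X$ solve (\ref{ou}). The logarithm of its clock at time $r$ is $\tau(r)=\tau-(r-t)$. By (\ref{shift}), as long as $\tau(r)\ge b_i$,
\[
d\<f_i^{\tau(r)},X_r\>=\<\sqrt Qf_i^{\tau(r)},dW_r\> .
\]
Put $\bar Y_r=V(X_r)$ and $\bar Z_r=\DQ V(X_r)$. The finite dimensional It\^o formula, (\ref{gram}) and the definition of $l$ give
\begin{equation}\label{ito}
d\bar Y=-\big(\psi(\bar Z)+l(X)\big)dr+\<\bar Z,dW\> .
\end{equation}
Only finitely many $I_k$ are involved, so $\bar Z$ is bounded. Also $\bar Y_r=0$ for $r\ge t+\tau$.

Suppose that $v$ is a mild solution with $\phi=0$. We show that $v(t,x)=V(x)$. Let $0<\delta<T-t-\tau$. By Lemma \ref{bsde}, the processes $Y=v(\cdot,X)$ and $Z=\DQ v(\cdot,X)$ also satisfy (\ref{ito}) on $[t,T-\delta]$, and $Z$ is bounded there. Let $b^1=\nabla\psi(Z)$ and $b^2=\nabla\psi(\bar Z)$. Let $\P_\delta^i$ be the probability under which $W-\int b^i$ is a Wiener process on this interval. By concavity, $Y-\bar Y$ is a supermartingale under $\P^1_\delta$ and a submartingale under $\P^2_\delta$. Hence
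\begin{equation}\label{sandwich}
\E^1_\delta\,v(T-\delta,X_{T-\delta})\le v(t,x)-V(x)\le\E^2_\delta\,v(T-\delta,X_{T-\delta}).
\end{equation}

The expectations $\E^i_\delta\int_t^{T-\delta}|b^i|\,dr$ are bounded uniformly in $\delta$. For $i=2$ this is clear. For $i=1$ we use
\[
\psi(Z)-\<b^1,Z\>\ge\sup_{|z|=1}\{\psi(z)-\<b^1,z\>\}\ge|b^1|-1,
\]
where the expected integral of the left side is at most $2\|v\|_\infty+T\|l\|_\infty$.

Since $\sqrt Q$ is compact, the closed convex hull $\mathcal K$ of $\{e^{rA}\sqrt Qz:r\le T,\ |z|\le1\}$ is compact. Under $\P^i_\delta$, the variable $X_{T-\delta}$ is the sum of an element of $(\int|b^i|\,dr)\mathcal K$ and of a Gaussian variable with law $\mathcal N(e^{(T-\delta-t)A}x,Q_{T-\delta-t})$. Its laws are therefore tight as $\delta\to0$. As $v$ is bounded and continuous and vanishes at time $T$, both outer terms in (\ref{sandwich}) tend to $0$.

Thus $v(0,\cdot)=V$ on $\mathcal O$. The set $\mathcal O$ is invariant under translations by $\operatorname{Im}\sqrt Q$, so (\ref{big}) shows that $\DQ v(0,\cdot)$ is unbounded. This contradicts Definition \ref{mild}.
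\end{proof}

\section{The example as an optimal control problem}\label{sec-control}

Take the data of Theorem \ref{blowup}, and let $p'=p/(p-1)$. Consider the closed set
\[
K=\big\{(u,\sigma)\in H\times[0,\infty):\ \psi(z)\le\sigma^{p'}+\<z,u\>\text{ for all }z\in H\big\}.
\]
By concavity, $\psi(z)=\min_K\{\sigma^{p'}+\<z,u\>\}$. Since $\psi(z)\ge-|z|^p$, we have $|u|\le C\sigma$ on $K$. Admissible controls are the predictable $K$-valued processes with $\E\int_t^T\sigma_r^{p'}dr<\infty$. The state equation and the cost are
\begin{gather*}
dX_r=(AX_r+\sqrt Qu_r)\,dr+\sqrt Q\,dW_r,\qquad X_t=x,\\
\mathcal J(t,x,u,\sigma)=\E\int_t^T\big[\sigma_r^{p'}+l(X_r)\big]dr .
\end{gather*}
This problem satisfies Hypotheses 3.12 and 3.13 of \cite{M}. The synthesis of optimal controls in \cite{M} relies on a uniform bound for the feedback, and here no such bound holds.

\begin{corollary}
For $t\le T-\tau_\infty$ and $x\in\mathcal O$ the value of this problem is $V(x)$. An optimal control exists, and every optimal control satisfies $u_r=\nabla\psi(\DQ V(X_r))$ almost everywhere. This feedback is unbounded on a relatively compact subset of $H$.
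\end{corollary}

\begin{proof}
The computation leading to (\ref{ito}), applied to the controlled state, gives
\[
\mathcal J(t,x,u,\sigma)=V(x)+\E\int_t^T\big[\sigma_r^{p'}+\<\bar Z_r,u_r\>-\psi(\bar Z_r)\big]dr,\qquad \bar Z_r=\DQ V(X_r).
\]
The integrand is nonnegative. It vanishes exactly when $u=\nabla\psi(\bar Z)$ and $\sigma^{p'}=\psi(\bar Z)-\<\bar Z,u\>$. For a fixed initial point the clock is deterministic, and along it the feedback is bounded and Lipschitz in the other coordinates. So the closed loop equation has a unique mild solution, and the resulting control is optimal. Finally, by (\ref{big}),
\[
|\nabla\psi(\DQ V(x^k))|\ge h_k'\big(\tfrac12a_{k-1}^{-\mu}\big)\,\frac{\big|(\mathcal U\DQ V(x^k))^k\big|}{|\DQ V(x^k)|},
\]
as one sees by pairing $\nabla\psi(z)$ with $z$. At $(\tau_k,\mathbf x^k)$ we have $\bar\Sigma[\nabla\hat u]\le Ca_k^{-2\mu}$ by (\ref{core}). Taking the parameters of Step 4 small enough, we may also require $|\DQ V(x^k)|\le Ca_k^{-\mu}$. The right side is then at least $C^{-1}\omega_ka_{k-1}a_k^{\mu}\ge C^{-1}a_k^{-1-\mu}$, which tends to infinity.
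\end{proof}

\end{document}
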